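# Testing equality of conditional Fréchet means: minimax rates that depend on the dimension of the response manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the hypothesis that two groups share a conditional Fréchet mean function. Responses lie in a ball of a $q$-dimensional Riemannian manifold on which squared distance is strongly convex, predictors are $p$-dimensional with density bounded above and below, and only the mean functions are assumed $\beta$-Hölder. With Euclidean responses and randomized groups, the separation rates against one-sided and two-sided alternatives are $n^{-1/2}$ and $n^{-2\beta/(4\beta+p)}$. Under a generic nondegeneracy condition on the curvature, we show that these rates are attainable if and only if $\beta\ge p/2$ and $\beta\ge p/4$, respectively. Below these thresholds, for $\beta\le1$, the minimax rates are
$$n^{-(q+1)\beta/(2\beta+qp)}\qquad\text{and}\qquad n^{-2(q+1)\beta/\{4\beta+(2q+1)p\}} .$$
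Thus the response dimension enters the exponent, and randomization does not improve it. The optimal tests use a determinantal correction of smoothing bias. The results cover spheres, hyperbolic spaces, $SO(3)$ and, after removing a flat factor, positive-definite matrices. With no bound on smoothness, all homogeneous effects in a randomized experiment are detectable if and only if the ball is flat.

**Keywords:** Fréchet regression; minimax testing; randomized experiment; curvature; moment matching.

## 1 Introduction

The conditional Fréchet mean is the standard regression target for responses that cannot be added or rescaled (Petersen and Müller, 2019). A basic question about it is whether two populations have the same mean at every predictor value. Miyazaki and Im (2026) address this question for covariance matrices across age strata and for ocean-current headings across climate phases, using bias-corrected simultaneous inference.

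Their theory assumes that the conditional density is twice differentiable in the predictor. They also observe that, on a curved manifold, the leading smoothing bias is not a function of the mean alone: it involves the conditional score and the inverse Hessian of the conditional Fréchet function. Smoothness of the conditional law is a common assumption in this area, and Schötz (2022) suggests that it may be an artifact of the proofs. Euclidean regression ordinarily restricts only the mean and allows arbitrary heteroskedasticity.

The Euclidean situation is especially simple in a randomized experiment. If $G$ is a fair coin independent of $X$, then $2(2G-1)Y$ has conditional mean $m_1(X)-m_0(X)$. The common part of the two regression functions cancels without being estimated. This uses the law of iterated expectations, which Fréchet means do not satisfy (Émery and Mokobodzki, 1991).

Significance, specification and homogeneity tests for Fréchet regression have been developed by Song et al. (2026), Cai et al. (2026) and Bhattacharjee et al. (2026). For Euclidean responses, minimax separation rates are classical (Ingster and Suslina, 2003; Guerre and Lavergne, 2002). Known impossibility results for conditional hypotheses rely on an unknown dependence of $G$ on $X$ (Robins and Ritov, 1997; Shah and Peters, 2020). We know of no earlier result showing that curvature of the response space limits the power of every test.

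We show that it does. Under the conditions in the abstract, the separation rates are as follows.

| | One-sided | Two-sided |
|---|---|---|
| Euclidean, randomized | $n^{-1/2}$ | $n^{-2\beta/(4\beta+p)}$ |
| Curved: same rate if and only if | $\beta\ge p/2$ | $\beta\ge p/4$ |
| Curved, below the threshold, $\beta\le1$ | $n^{-(q+1)\beta/(2\beta+qp)}$ | $n^{-2(q+1)\beta/\{4\beta+(2q+1)p\}}$ |

For example, with Lipschitz means and three predictors, the one-sided rate is $n^{-1/2}$ in every Euclidean space, $n^{-3/8}$ on the two-sphere, and $n^{-4/11}$ on $SO(3)$. For $\beta>1$ below the threshold, our upper and lower bounds have different exponents.

The dimension enters through the inverse Hessian. To first order, a local Fréchet mean is $A^{-1}b$, where $A$ is an expected Hessian and $b$ an expected score. Equality of two such vectors implies polynomial equations of degree $q+1$, and we prove that it implies none of lower degree. A cluster of $N$ nearby observations reveals only moments of degree at most $N$. In the least favorable models, clusters of at most $q$ observations therefore carry no information.

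Several tools are borrowed. Moment-matching priors go back to Lepski et al. (1999). Counting collisions in small cells is central to Robins et al. (2009), Shen et al. (2020) and Kennedy et al. (2024). Unbiased estimation of polynomials within bins is used for conditional independence testing by Canonne et al. (2018) and Neykov et al. (2021). The new ingredients are the determinantal statistic, the matching degree bound, and a construction that transfers this bound to exact Fréchet means.

Section 2 defines the model, Section 3 constructs the tests, Section 4 states the results, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Problem Setting and Hypotheses

### 2.1 Geometric notation

Let $\mathcal Y$ be a complete connected Riemannian manifold of dimension $q$, with distance $d$. Write $\mathrm{Exp}$, $\mathrm{Log}$ and $\Pi$ for the exponential map, the logarithm and parallel transport along minimizing geodesics. Let $\mathcal H_\omega(y)$ be the Hessian of $d^2(y,\cdot)/2$ at $\omega$, and let $\mathcal R_v=R(\cdot,v)v$ be the Jacobi operator of a tangent vector $v$.

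**Assumption 1.** The sectional curvature is at most $\Delta\ge0$. Responses lie in the closed ball $\mathcal B$ with center $o$ and radius $R_0>0$, where $2R_0<\min\{\operatorname{inj}(\mathcal Y),\pi/(2\sqrt\Delta)\}$.

On a Hadamard manifold every radius is allowed. We fix a smooth orthonormal frame near $\mathcal B$ and use it to identify tangent spaces with $\mathbb R^q$. Thus $e_1$ stands for a prescribed unit vector field. Points of $\mathcal B$ are identified with their normal coordinates at $o$ when convenient.

### 2.2 Problem setting

We observe $n$ independent copies of $(X,G,Y)\in[0,1]^p\times\{0,1\}\times\mathcal B$. Define
$$m_g(x)=\operatorname*{argmin}_{\omega\in\mathcal Y}\mathbb E[d^2(Y,\omega)\mid X=x,G=g],\qquad \tau(x)=\mathrm{Log}_{m_0(x)}m_1(x).$$

Fix $\beta,L>0$ and $c_0\in(0,1/2]$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal M$ be the class of maps $[0,1]^p\to\mathcal B$ whose normal coordinates have derivatives up to order $\ell$ bounded by $L$, with the derivatives of order $\ell$ being $(\beta-\ell)$-Hölder with constant $L$.

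The model $\mathcal P$ consists of all laws such that:

- $X$ has a density with values in $[c_0,1/c_0]$;
- $c_0\le\mathbb P(G=1\mid X)\le1-c_0$;
- $m_0,m_1\in\mathcal M$.

A law is *randomized* if $X$ is uniform and $G$ is a fair coin independent of $X$. Let $\mathcal P_{\rm rand}$ be the set of randomized laws in $\mathcal P$.

### 2.3 Hypotheses and separation rates

The null hypothesis is $m_0=m_1$. We consider one-sided ($j=1$) and two-sided ($j=2$) alternatives:
$$\mathcal A_1(\varepsilon):\ \tau(x)=\theta(x)e_1,\quad\theta\ge0,\quad\int\theta\,dx\ge\varepsilon;\qquad\qquad\mathcal A_2(\varepsilon):\ \int|\tau|^2dx\ge\varepsilon^2 .$$
For a model $\mathcal Q$, let $\mathfrak R_{n,j}(\varepsilon;\mathcal Q)$ be the infimum over tests of the maximal type I error plus the maximal type II error against $\mathcal A_j(\varepsilon)$, both within $\mathcal Q$.

We call $\varepsilon_n$ the *separation rate* if, for each $\alpha\in(0,1)$, there are $c,C>0$ such that $\mathfrak R_{n,j}(C\varepsilon_n;\mathcal Q)\le\alpha$ and $\mathfrak R_{n,j}(c\varepsilon_n;\mathcal Q)\ge1-\alpha$ for all large $n$.

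For an integer $r\ge1$, define
$$\rho_{n,j}(r)=n^{-jr\beta/\{2j\beta+(jr-1)p\}},\qquad\bar\rho_{n,j}(r)=\max\{\rho_{n,j}(1),\rho_{n,j}(r)\}. \tag{1}$$
The first exponent has magnitude $\beta/\{p-(p/j-2\beta)/r\}$. Hence $\bar\rho_{n,j}(r)=\rho_{n,j}(1)$ when $\beta\ge p/(2j)$. Otherwise $\bar\rho_{n,j}(r)=\rho_{n,j}(r)$, and each increase in $r$ slows the rate polynomially.

## 3 Determinantal Bias Correction and Tests

Put $D=\binom{p+\ell}{\ell}$ and $r=qD+1$. For $\beta\le1$, we have $D=1$ and $r=q+1$.

### 3.1 Pilot estimator

Partition $[0,1]^p$ into dyadic cubes of side $h_0\asymp n^{-1/(2\beta+p)}$, and set $\delta=h_0^\beta$. Choose $C_0$ so that, on each cube, every member of $\mathcal M$ is within $(C_0-1)\delta/2$ of its Taylor polynomial of degree $\ell$ at the center.

On each cube, take a maximal $C_0\delta$-separated set of restrictions of members of $\mathcal M$, in the supremum norm of normal coordinates. Let $\widehat m$ minimize $\sum_i d^2(Y_i,f(X_i))$ over this finite set. The sum runs over $i\le n/2$ with $G_i=0$ and $X_i$ in the cube.

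### 3.2 Determinantal contrast

Take a finer dyadic partition into $K=h^{-p}$ cubes $Q$, where $h^\beta\asymp\bar\rho_{n,j}(r)$. For $x\in Q$, let $\psi(x)\in\mathbb R^D$ list the monomials of degree at most $\ell$ in $(x-x_Q)/h$, starting with the constant, where $x_Q$ is the center of $Q$. Define
$$A=\psi(X)\psi(X)^\top\otimes\mathcal H_{\widehat m(X)}(Y),\qquad b=\psi(X)\otimes\mathrm{Log}_{\widehat m(X)}Y,$$
$$Z=\big((1-G)A,\ (1-G)b,\ GA,\ Gb\big).$$
With the pilot held fixed, write $\mathbb E[Z\mid X\in Q]=(A_0,b_0,A_1,b_1)$.

The vector $A_0^{-1}b_0$ is a Newton step from $\widehat m$ towards $m_0$. Thus $b_1-A_1A_0^{-1}b_0$ approximates the group-1 score at $m_0$, which vanishes under the null. Most cubes may contain too few observations to estimate $A_0^{-1}$, so we clear the denominator:
$$\Psi(A_0,b_0,A_1,b_1)=\det(A_0)\,b_1-A_1\operatorname{adj}(A_0)\,b_0 . \tag{2}$$
This is a homogeneous polynomial map of degree $r$. Its symmetric $r$-linear form, evaluated at $r$ independent copies of $Z$ from $Q$, is bounded and unbiased for $\Psi_Q:=\Psi(\mathbb E[Z\mid X\in Q])$.

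### 3.3 Test statistics

Draw an independent Poisson variable with mean $n/4$ and use that many observations from the second half of the sample. Accept the null if there are not enough.

Split the $N_Q$ observations in $Q$, in order of appearance, into $M_Q=\lfloor N_Q/r\rfloor$ groups of size $r$. Let $\kappa_{Q,1},\dots,\kappa_{Q,M_Q}$ be the resulting estimates of $\Psi_Q$. With $\lambda=nh^p$ and $\mu=\min(\lambda,\lambda^r)$, set
$$T_1=\frac1{K\mu}\sum_Q\sum_k(\kappa_{Q,k})_1,\qquad T_2=\frac1{K\mu^2}\sum_Q\sum_{k\ne l}\langle\kappa_{Q,k},\kappa_{Q,l}\rangle . \tag{3}$$
The first coordinate corresponds to the constant monomial and the direction $e_1$. The test against $\mathcal A_j$ rejects when $T_j>C_1h^{j\beta}$, for a sufficiently large constant $C_1$.

## 4 Asymptotic Theory

### 4.1 Testing without a smoothness bound

A randomized law has a *homogeneous effect* if $Y$ is independent of $X$ given $G$, and the constants $m_0$ and $m_1$ differ.

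**Theorem 4.1.** *Suppose Assumption 1 holds.*

*(i) If the curvature vanishes on $\mathcal B$, then for each $\alpha\in(0,1)$ there are tests with level $\alpha$ over all randomized null laws whose power tends to one against every homogeneous effect.*

*(ii) Otherwise there is a law $P_1$ with a homogeneous effect such that, for every $n$ and every test $\varphi$,*
$$\mathbb E_{P_1}\varphi\le\sup\{\mathbb E_P\varphi:\ P\text{ randomized},\ m_0=m_1\in C^\infty\}.$$

### 4.2 Curvature condition

**Assumption 2.** The Jacobi operators $\mathcal R_v$, $v\in T_o\mathcal Y$, span the space of self-adjoint operators on $T_o\mathcal Y$.

**Proposition 4.2.** *Let $q\ge2$. Assumption 2 holds for:*

*(i) manifolds whose sectional curvatures at $o$ all equal the same nonzero number;*

*(ii) all curvature tensors at $o$ outside a proper algebraic subset;*

*(iii) the $N\times N$ positive-definite matrices of determinant one, $N\ge2$, with the affine-invariant metric.*

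Part (i) includes spheres, hyperbolic spaces, $SO(3)$ with a bi-invariant metric, and all surfaces with nonzero curvature at $o$.

### 4.3 Minimax separation rates

Fix $j\in\{1,2\}$ and $\alpha\in(0,1)$. In the next two theorems, $c,C>0$ do not depend on $n$, and the inequalities hold for all sufficiently large $n$.

**Theorem 4.3 (Upper bound).** *Under Assumption 1, the test of Section 3 gives*
$$\mathfrak R_{n,j}\big(C\bar\rho_{n,j}(qD+1);\mathcal P\big)\le\alpha .$$
*If $\mathcal Y=\mathbb R^q$ with a constant frame, then also $\mathfrak R_{n,j}(C\rho_{n,j}(1);\mathcal P_{\rm rand})\le\alpha$.*

**Theorem 4.4 (Lower bound).** *Under Assumption 1, $\mathfrak R_{n,j}(c\rho_{n,j}(1);\mathcal P_{\rm rand})\ge1-\alpha$. Under Assumptions 1 and 2,*
$$\mathfrak R_{n,j}\big(c\bar\rho_{n,j}(q+1);\mathcal P_{\rm rand}\big)\ge1-\alpha .$$

The statements involving $\rho_{n,j}(1)$ use classical arguments and identify the Euclidean benchmark. Since $\mathcal P_{\rm rand}\subset\mathcal P$, the two theorems and (1) give the main result.

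**Corollary 4.5.** *Under Assumptions 1 and 2, the following hold for both $\mathcal P$ and $\mathcal P_{\rm rand}$.*

*(i) The separation rate is the Euclidean rate $\rho_{n,j}(1)$ if and only if $\beta\ge p/(2j)$.*

*(ii) If $\beta\le1$ and $\beta<p/(2j)$, the separation rate is*
$$n^{-\frac{(q+1)\beta}{2\beta+qp}}\quad(j=1),\qquad\qquad n^{-\frac{2(q+1)\beta}{4\beta+(2q+1)p}}\quad(j=2).$$

**Corollary 4.6.** *Let $\mathcal B$ be any closed ball of $N\times N$ positive-definite matrices, $N\ge2$, with the affine-invariant metric. This manifold is the product of a line and its determinant-one submanifold. Use a product frame with $e_1$ tangent to the latter. Then the conclusions of Corollary 4.5 hold with $q$ replaced by $N(N+1)/2-1$.*

**Remark 4.1.** Inverting a confidence interval for the average effect $\int\langle\tau(x),e_1\rangle dx$ gives a test against $\mathcal A_1$. Under Assumptions 1 and 2, no such interval with coverage at least $2/3$ throughout $\mathcal P_{\rm rand}$ can therefore have length uniformly $o_p(\bar\rho_{n,1}(q+1))$. In particular, uniform root-$n$ inference is impossible when $\beta<p/2$.

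## 5 Discussion

The dependence of smoothing bias on the conditional law, noted by Miyazaki and Im (2026), limits every procedure when only the means are smooth. Predictor-dependent dispersion changes the Hessian, which weights local means when they are pooled. These matrix weights can differ between groups even under random assignment. There is no conflict with their coverage theorems, which concern a fixed law with a smooth conditional density.

Some questions remain. For $1<\beta<p/(2j)$, we prove only that the separation lies between the orders $\rho_{n,j}(q+1)$ and $\rho_{n,j}(qD+1)$. We have not determined the rate on every manifold that violates Assumption 2, or for responses that reach the cut locus. The tests use known values of $\beta$, $L$ and $c_0$, and we make no claim about their finite-sample performance.

---

# Supplementary Material

## A Notation and geometric preliminaries

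Constants $c,C$, including those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $n$, on the cube, or on the law in $\mathcal P$. Write $\operatorname{av}_Q$ for the Lebesgue average over $Q$.

### A.1 Consequences of Assumption 1

The ball $\mathcal B$ is geodesically convex, and $d^2$ is smooth near $\mathcal B\times\mathcal B$. Every law on $\mathcal B$ has a unique Fréchet mean, which is the unique $m\in\mathcal B$ with $\mathbb E\,\mathrm{Log}_mY=0$ (Afsari, 2011, Theorem 2.1, applied to slightly larger open balls). Hessian comparison and compactness give
$$c\,\mathrm{Id}\preceq\mathcal H_\omega(y)\preceq C\,\mathrm{Id},\qquad\omega,y\in\mathcal B. \tag{A.1}$$
Consequently,
$$\mathbb E[d^2(Y,\omega)-d^2(Y,m)]\asymp d^2(\omega,m),\qquad\omega\in\mathcal B. \tag{A.2}$$

The covariant derivative of $\omega\mapsto\mathrm{Log}_\omega y$ is $-\mathcal H_\omega(y)$. Integrating along the geodesic from $\omega$ to $\omega'$, with $v=\mathrm{Log}_\omega\omega'$, gives
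$$\mathrm{Log}_\omega y-\Pi_{\omega'\to\omega}\mathrm{Log}_{\omega'}y=\overline{\mathcal H}v=\mathcal H_\omega(y)v+O(|v|^2). \tag{A.3}$$
Here $\overline{\mathcal H}$ is the average of the transported Hessians along the geodesic, so it satisfies (A.1).

We also use the standard expansion from the Jacobi equation (see, e.g., Pennec, 2018):
$$\mathcal H_\omega(\mathrm{Exp}_\omega v)=\mathrm{Id}-\tfrac13\mathcal R_v+O(|v|^3). \tag{A.4}$$

### A.2 Proof of Proposition 4.2

Assumption 2 says that a self-adjoint $B$ with $\operatorname{tr}(B\mathcal R_v)=0$ for all $v$ must vanish.

(i) Here $\mathcal R_v$ is a fixed nonzero multiple of $|v|^2\mathrm{Id}-vv^\top$. The trace condition gives $B=(\operatorname{tr}B)\mathrm{Id}$, so $B=0$ because $q\ge2$.

(ii) The assignment $vv^\top\mapsto\mathcal R_v$ extends to a linear endomorphism of the symmetric matrices. Assumption 2 says that its determinant is nonzero. This determinant is a polynomial in the curvature tensor, and it is not identically zero by (i).

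(iii) By homogeneity take $o=\mathrm{Id}$. Tangent vectors are traceless symmetric matrices, and $\langle\mathcal R_vE,E\rangle=-\frac14\|[v,E]\|_F^2$. Diagonalize $B=\sum_a\gamma_aE_a\otimes E_a$. The trace condition gives $\sum_a\gamma_a\|[v,E_a]\|_F^2=0$ for all symmetric $v$, since multiples of the identity commute with $E_a$.

Polarize this identity at $xx^\top$ and $yy^\top$ with $x\perp y$. This gives
$$\sum_a\gamma_a(x^\top E_ay)^2=0 .$$
For an orthonormal basis $(f_i)$, put $b_{ik}=\sum_a\gamma_a(f_i^\top E_af_i)(f_k^\top E_af_k)$. Taking $x=f_i+f_k$ and $y=f_i-f_k$ gives $b_{ii}+b_{kk}=2b_{ik}$. Tracelessness gives $\sum_kb_{ik}=0$. Hence $Nb_{ii}+\sum_kb_{kk}=0$ for every $i$, which forces all $b_{ik}$ to vanish.

Thus the quadratic form of $B$ vanishes on matrices diagonal in the basis $(f_i)$. The basis was arbitrary, so $B=0$. ∎

## B Upper bounds

### B.1 Accuracy of the pilot

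**Lemma B.1.** *For each pilot cube $Q_0$ and all $t>0$,*
$$\mathbb P\Big(\sup_{Q_0}d(\widehat m,m_0)>t\delta\Big)\le Ce^{-ct^2}.$$

*Proof.* Coordinate distance and $d$ are equivalent on $\mathcal B$. By maximality, some candidate $f^*$ is within $C_0\delta$ of $m_0$ on $Q_0$.

Consider candidates $f$ with $t\delta\le\|f-m_0\|_\infty<2t\delta$, where $t$ exceeds a large constant. Their Taylor polynomials are $\delta$-separated and lie in a ball of radius $Ct\delta$ in a space of dimension $qD$. There are therefore at most $(Ct)^{qD}$ of them.

Each difference $f-m_0$ is within $C\delta$ of a polynomial of degree $\ell$. Equivalence of norms on polynomials gives $\operatorname{av}_{Q_0}|f-m_0|^2\ge ct^2\delta^2$. By (A.2), the bounded variable
$$\mathbf 1\{G=0,X\in Q_0\}\,\{d^2(Y,f(X))-d^2(Y,f^*(X))\}$$
has mean at least $ch_0^pt^2\delta^2$. Its second moment is at most $Ch_0^pt^2\delta^2$.

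Since $nh_0^p\delta^2\asymp1$, Bernstein's inequality bounds the probability that its sample sum is nonpositive by $e^{-ct^2}$. Sum over candidates and over the shells $t,2t,4t,\dots$. Small $t$ is covered by enlarging $C$. ∎

We next check that
$$\delta^2\lesssim h^\beta=o(\delta). \tag{B.1}$$
The second relation follows from (1), and it ensures that the partitions are nested. For the first, note that $\delta^2\asymp\rho_{n,1}(2)$. For $j=1$, the sequence $\rho_{n,1}(r)$ is monotone in $r$, and $r\ge2$. For $j=2$, we have $\rho_{n,1}(2)\le\rho_{n,2}(1)$.

Put $\delta_Q=\sup_Qd(\widehat m,m_0)$ and $\epsilon_Q=h^\beta+\delta_Q^2$. By Lemma B.1, (B.1), Markov's inequality and a union bound over pilot cubes, the event
$$K^{-1}\sum_Q\epsilon_Q^2\le Ch^{2\beta},\qquad\max_Q\delta_Q\le\delta\log n \tag{B.2}$$
has probability at least $1-\alpha/8$ for large $C$ and $n$. We condition on a pilot satisfying (B.2).

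### B.2 Expansion of the determinantal contrast

**Lemma B.2.** *For large $n$ and every cube $Q$:*

*(i) under the null, $|\Psi_Q|\le C\epsilon_Q$;*

*(ii) if $\tau=\theta e_1$ with $\theta\ge0$, then $(\Psi_Q)_1\ge c\operatorname{av}_Q\theta-C\epsilon_Q$;*

*(iii) in general, $|\Psi_Q|^2\ge c\operatorname{av}_Q|\tau|^2-C\epsilon_Q^2$.*

*Proof.* By (A.1) and the design bounds, the eigenvalues of $A_0$ and $A_1$ lie in $[c,C]$.

The map $u(x)=\mathrm{Log}_{\widehat m(x)}m_0(x)$ is, on $Q$, a smooth function of two members of $\mathcal M$. Hence $u=(\psi^\top\otimes\mathrm{Id})\upsilon+O(h^\beta)$ for some vector $\upsilon$. By (A.3),
$$\mathrm{Log}_{\widehat m(x)}Y-\mathcal H_{\widehat m(x)}(Y)u(x)=\Pi_{m_0(x)\to\widehat m(x)}\mathrm{Log}_{m_0(x)}Y+O(\delta_Q^2).$$

Given $X=x$ and $G=0$, the first term on the right has mean zero. Given $X=x$ and $G=1$, apply (A.3) with $(\omega,\omega')=(m_0(x),m_1(x))$. The mean is then $W(x)\tau(x)$, where
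$$W(x)=\Pi_{m_0(x)\to\widehat m(x)}\,\mathbb E[\overline{\mathcal H}\mid X=x,G=1].$$
In the frame, this transport is $\mathrm{Id}+O(\delta_Q)$. By (B.2), $W$ is bounded and $v^\top W(x)v\ge c|v|^2$.

Multiply by $\psi$ and average over $Q$. With $\Gamma=\mathbb E[G\,\psi(X)\otimes W(X)\tau(X)\mid X\in Q]$,
$$b_0-A_0\upsilon=O(\epsilon_Q),\qquad b_1-A_1\upsilon=\Gamma+O(\epsilon_Q).$$
Therefore
$$\Psi_Q=\det(A_0)\,(b_1-A_1A_0^{-1}b_0)=\det(A_0)\{\Gamma+O(\epsilon_Q)\}.$$
This proves (i). It also proves (ii), since $\Gamma_1=\mathbb E[G\,\theta(X)\,e_1^\top W(X)e_1\mid X\in Q]$.

For (iii), $\tau$ also has bounded Hölder norm, so $\tau=(\psi^\top\otimes\mathrm{Id})\zeta+O(h^\beta)$ for some $\zeta$. Then
$$\Gamma=\mathbb E[G\,\psi\psi^\top\otimes W\mid X\in Q]\,\zeta+O(h^\beta).$$
The quadratic form of this matrix is at least $c|\zeta|^2$, so $|\Gamma|\ge c|\zeta|-Ch^\beta$. Finally, $\sup_Q|\tau|\le C|\zeta|+Ch^\beta$. ∎

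### B.3 Proof of Theorem 4.3

The Poisson sample size exceeds the available data with probability $O(e^{-cn})$. We may therefore treat the $N_Q$ as independent Poisson variables with means of order $\lambda$.

*Step 1. Moments of the number of groups.* For $M=M_Q$,
$$\mathbb EM\asymp\mu,\qquad\mathbb EM(M-1)\asymp\mu^2,\qquad\mathbb EM(M-1)(M-2)\lesssim\mu^3,$$
$$\operatorname{Var}M\lesssim\mu,\qquad\operatorname{Var}\{M(M-1)\}\lesssim\mu^2+\mu^3 .$$
For $\lambda\le1$, these follow from $\mathbb E[M^k\mathbf 1\{M\ge i\}]\asymp\lambda^{ir}$ for fixed $i\ge1$ and $k\ge0$. For $\lambda\ge1$, use Poisson moments and the inequality $\operatorname{Var}f(N)\le\mathbb EN\cdot\mathbb E\{f(N+1)-f(N)\}^2$ for Poisson $N$.

For each integer $s\ge1$, the quantity $K\lambda^{js}h^{2j\beta}$ increases with $h$ and equals one at $h^\beta=\rho_{n,j}(s)$. Applying this with $s=1$ and $s=r$ gives
$$K\mu^jh^{2j\beta}\ge c. \tag{B.3}$$

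*Step 2. One-sided alternatives.* The $\kappa_{Q,k}$ are bounded, so $\operatorname{Var}T_1\lesssim(K\mu)^{-1}\lesssim h^{2\beta}$. Lemma B.2 and (B.2) give $\mathbb ET_1\le Ch^\beta$ under the null, and $\mathbb ET_1\ge c\varepsilon-Ch^\beta$ under $\mathcal A_1(\varepsilon)$. Choose $C_1$ large, and then $\varepsilon/h^\beta$ large. Chebyshev's inequality bounds each conditional error by $\alpha/4$.

*Step 3. Two-sided alternatives.* Let $V=K^{-1}\sum_Q|\Psi_Q|^2$, so that $\mathbb ET_2\asymp V$. Given $M_Q=M$, the inner sum in $T_2$ has mean $M(M-1)|\Psi_Q|^2$. By the Hoeffding decomposition, its variance is at most
$$CM(M-1)\{1+(M-2)|\Psi_Q|^2\}.$$
Since $\Psi_Q$ is bounded, Step 1 gives
$$\operatorname{Var}T_2\lesssim\frac1{K\mu^2}+\frac V{K\mu}\lesssim h^{4\beta}+h^{2\beta}V .$$
The last step uses (B.3) and $K\mu\ge(K\mu^2)^{1/2}$.

By Lemma B.2, $V\le Ch^{2\beta}$ under the null, and $V\ge c\varepsilon^2-Ch^{2\beta}$ under $\mathcal A_2(\varepsilon)$. Chebyshev's inequality applies as in Step 2. Adding the failure probabilities of (B.2) proves the first assertion.

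*Step 4. Euclidean responses.* In $\mathcal P_{\rm rand}$, omit the pilot and take $r=1$, $h^\beta\asymp\rho_{n,j}(1)$ and $\kappa=\psi(X)\otimes(2G-1)Y$. Then $\Psi_Q=\frac12\operatorname{av}_Q(\psi\otimes\tau)$ satisfies the conclusions of Lemma B.2 with $\epsilon_Q=h^\beta$. Steps 1–3 apply unchanged. ∎

## C Moment matching

Assumptions 1 and 2 hold throughout this section.

### C.1 Laws with prescribed score and Hessian

Let $P^\circ$ be the image under $\mathrm{Exp}_o$ of the uniform law on a small centered ball. Its Fréchet mean is $o$. Put $H^\circ=\int\mathcal H_o\,dP^\circ\succ0$.

**Lemma C.1.** *There is a bounded function $\chi$ such that, for symmetric $H$ near $H^\circ$ and $S\in\mathbb R^q$ near zero,*
$$dP_{H,S}=\{1+\langle(H-H^\circ,S),\chi\rangle\}\,dP^\circ$$
*is a probability measure with density at least $1/2$. There is also a smooth map $\Sigma(H,\omega)$, defined near $(H^\circ,0)$, such that $P_{H,\Sigma(H,\omega)}$ has Fréchet mean with normal coordinates $\omega$, and*
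$$\Sigma(H,0)=0,\qquad\partial_\omega\Sigma(H,0)=H .$$

*Proof.* Let $\Xi(y)=(\mathcal H_o(y),\mathrm{Log}_oy)$. Suppose that $\operatorname{tr}\{B\mathcal H_o(\mathrm{Exp}_ov)\}+\langle a,v\rangle$ is constant near $v=0$, with $B$ symmetric. By (A.4), $a=0$ and $\operatorname{tr}(B\mathcal R_v)=0$ for all $v$. Assumption 2 gives $B=0$.

Thus $\Xi$ has nonsingular covariance under $P^\circ$. Set $\chi=\operatorname{Cov}(\Xi)^{-1}(\Xi-\mathbb E\Xi)$. Then $\int\Xi\,dP_{H,S}=(H,S)$.

Define $F(\omega,H,S)=-\frac12\partial_\omega\int d^2(\mathrm{Exp}_o\omega,y)\,dP_{H,S}(y)$. Because the coordinates are normal, $F(0,H,S)=S$ and $\partial_\omega F(0,H,S)=-H$. The implicit function theorem solves $F=0$ for $S=\Sigma(H,\omega)$ and gives the stated identities. By Section A.1, this critical point is the Fréchet mean. ∎

### C.2 The degree bound

The means in our construction vary within a cube, and $\Sigma$ is nonlinear. We handle both features by working with Taylor polynomials in an auxiliary variable $s$.

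Fix $J\ge1$. Let $\mathbb A=\mathbb R[s]/(s^J)$, and identify its elements with polynomials of degree less than $J$. Let $E$ be the real vector space of tuples $z=(H_0,S_0,H_1,S_1)$, where each $H_g$ is a symmetric $q\times q$ matrix over $\mathbb A$ and $S_g\in\mathbb A^q$. The linearized null set is
$$\mathcal N=\{z\in E:\ S_0=H_0u,\ S_1=H_1u\text{ for some }u\in\mathbb A^q\}.$$

A monomial on $E$ has *bidegree* $(a,b)$ if it has degree $a$ in the real coordinates of $(H_0,H_1)$ and degree $b$ in those of $(S_0,S_1)$. A polynomial *vanishes to order $j$* on a set if all its partial derivatives of order less than $j$ vanish there.

**Lemma C.2.** *If a real polynomial $f$ vanishes to order $j$ on $\mathcal N$, then every monomial of $f$ has bidegree $(a,b)$ with $a\ge jq$ and $b\ge j$.*

*Proof.* The set $\mathcal N$ is invariant under separate nonzero scalings of $(H_0,H_1)$ and $(S_0,S_1)$. Each bihomogeneous component of $f$ therefore vanishes to order $j$ on $\mathcal N$. We may assume that $f\ne0$ has bidegree $(a,b)$.

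All points with $S_0=S_1=0$ belong to $\mathcal N$. If $b<j$, the derivatives of order $b$ in $(S_0,S_1)$ vanish there, which forces $f=0$. Hence $b\ge j$.

We claim that $z$ lies in the closure of $\mathcal N$ whenever $H_0v=H_1v=0$ for some $v\in\mathbb A^q$ with $v(0)\ne0$. Choose $w\in\mathbb A^q$ with $w^\top v=1$, and put
$$B_g=S_gw^\top+wS_g^\top-(S_g^\top v)ww^\top .$$
Then $B_g$ is symmetric and $B_gv=S_g$. Thus $(H_g+tB_g)(v/t)=S_g$ for both groups and every real $t\ne0$. Letting $t\to0$ proves the claim. By continuity, $f$ vanishes to order $j$ at all such points.

Now suppose that $H_0(0)\succ0$ and that $H_0(0)^{-1}H_1(0)$ has distinct eigenvalues. These conditions define a nonempty open subset of $E$. For $s$ near zero, the matrices $H_0(s)$ and $H_1(s)$ are simultaneously diagonalized by a congruence depending smoothly on $s$. Taking Taylor polynomials gives $H_g=U^\top\Lambda_gU$ over $\mathbb A$, with $U$ invertible and $\Lambda_g$ diagonal.

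Keep $S_0,S_1$ fixed and consider the affine line
$$H_g^{(t)}=U^\top\Lambda_g\operatorname{diag}(1-t,\,1-t/2,\dots,1-t/q)\,U,\qquad t\in\mathbb R .$$
At $t=i\in\{1,\dots,q\}$, both matrices annihilate $U^{-1}e_i$. By the claim, the restriction of $f$ to this line has $q$ distinct zeros, each of multiplicity at least $j$.

The restriction has degree at most $a$. If $a<jq$, it vanishes identically, including at $t=0$. Then $f$ vanishes on an open set, a contradiction. ∎

For an integer $\bar N\ge j(q+1)$, let $\mathcal F$ be the span of the monomials with
$$a+b\le\bar N\qquad\text{and}\qquad(a<jq\ \text{ or }\ b<j).$$
It contains every polynomial of degree less than $j(q+1)$. By Lemma C.2, no nonzero member of $\mathcal F$ vanishes to order $j$ on $\mathcal N$.

### C.3 Exact matching in the nonlinear model

Let $\mathcal W$ be a small open ball of parameters $w=(H_0,H_1,u)$, with entries in $\mathbb A$, centered at $(H^\circ,H^\circ,0)$. For $w\in\mathcal W$, a bounded $t\in\mathbb A^q$, and small real $\eta$ and $s$, define points in normal coordinates by
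$$\omega_0(s)=\eta s\,u(s),\qquad\omega_1(s)=\mathrm{Exp}_{\omega_0(s)}\{\eta s\,t(s)\}. \tag{C.1}$$
By Lemma C.1, we can write
$$\Sigma(H_g(s),\omega_g(s))=\eta s\,\sigma_g(s), \tag{C.2}$$
where $\sigma_g$ is jointly smooth in $(s,\eta,w,t)$. Indeed, the left side is a smooth function of $\eta s$, $H_g(s)$, $u(s)$ and $t(s)$ that vanishes when its first argument is zero. At $\eta=0$,
$$\sigma_g(s)=H_g(s)\{u(s)+g\,t(s)\}.$$

Let $S_g\in\mathbb A^q$ be the Taylor polynomial of $\sigma_g$ at $s=0$, and put $z_\eta(w,t)=(H_0,S_0,H_1,S_1)$. This map is jointly smooth, and
$$z_0(w,t)=(H_0,\ H_0u,\ H_1,\ H_1(u+t)),$$
with products taken in $\mathbb A$.

**Lemma C.3.** *There are $c_1,\eta_0>0$ such that, for $0<\eta\le\eta_0$, there are finitely supported probability measures $\pi_0,\pi_1$ on a fixed compact set of pairs $(w,t)$ satisfying:*

*(i) $\int f(z_\eta)\,d\pi_0=\int f(z_\eta)\,d\pi_1$ for every $f\in\mathcal F$;*

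*(ii) $\pi_0(t=0)=1$;*

*(iii) $\pi_1(t=c_1e_1)=1$ if $j=1$, and $\pi_1(t=c_1e_1)\ge c_1$ if $j=2$.*

*Proof.* Let $\mathrm{ev}_\eta(w,t)\in\mathcal F^*$ denote evaluation at $z_\eta(w,t)$.

*Case $j=1$.* If $f\in\mathcal F$ vanishes at $z_0(w,0)$ for all $w\in\mathcal W$, it vanishes on $\mathcal N$, because $f(z_0(w,0))$ is a polynomial in $w$. Then $f=0$. We can therefore choose $w_1,\dots,w_k\in\mathcal W$ such that the $\mathrm{ev}_0(w_i,0)$ form a basis of $\mathcal F^*$.

Let $\pi_0$ be uniform on the points $(w_i,0)$. For small $c_1$ and $\eta$, the functionals $\mathrm{ev}_\eta(w_i,c_1e_1)$ still form a basis. The coordinates of $k^{-1}\sum_i\mathrm{ev}_\eta(w_i,0)$ in this basis are close to $1/k$, hence positive. They sum to one because $1\in\mathcal F$. Use them as the weights of $\pi_1$.

*Case $j=2$.* The map $(w,t)\mapsto z_0(w,t)$ is a local diffeomorphism, since $H_0$ and $H_1$ are invertible over $\mathbb A$. Suppose that $f\in\mathcal F$ is annihilated by $\mathrm{ev}_0(w,0)$ and by all components of $\partial_t\mathrm{ev}_0(w,0)$, for every $w\in\mathcal W$. Then $f$ and its gradient vanish at every $z_0(w,0)$. By polynomiality, $f$ vanishes to order two on $\mathcal N$, so $f=0$.

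These functionals therefore span $\mathcal F^*$, and finitely many points $w_1,\dots,w_k$ suffice. Let $\pi_0$ be uniform on the $(w_i,0)$, and consider the equation
$$c\,\mathrm{ev}_\eta(w_1,ce_1)+\sum_{i=1}^kp_i\,\mathrm{ev}_\eta(w_i,t_i)=\frac1k\sum_{i=1}^k\mathrm{ev}_\eta(w_i,0).$$
It holds at $c=\eta=0$, $p_i=1/k$, $t_i=0$. At this point, its derivative with respect to $(p_i,t_i)_{i\le k}$ is onto $\mathcal F^*$.

The implicit function theorem gives nearby solutions, with all $p_i>0$, for all small $(c,\eta)$. Fix a small $c=c_1>0$. The left side defines $\pi_1$, whose mass is one because $1\in\mathcal F$. ∎

## D Proofs of the remaining main results

Fix a smooth $\phi:\mathbb R^p\to[0,1]$, not identically zero, with compact support in $(0,1)^p$. For a partition into $K=h^{-p}$ cubes, let $\phi_Q$ be its rescaled translate in $Q$.

We use the standard reduction to mixtures. If a prior on the null and a second prior give data distributions at total variation distance $v$, then the testing risk is at least $1-v$ minus the mass that the second prior puts outside the alternative.

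### D.1 Proof of Theorem 4.4

*Step 1. The Euclidean rates are lower bounds.* This step does not use Assumption 2. Consider the laws $\{1+\langle S,\mathrm{Log}_oy\rangle\}\,dP^\circ(y)$. The covariance of $\mathrm{Log}_oY$ under $P^\circ$ is nonsingular, so the implicit function theorem shows that $S$ is mapped to the Fréchet mean by a local diffeomorphism at zero. Under the null, give both groups the law $P^\circ$. Under the alternatives, change only group 1.

For $j=1$, choose a constant $S=O(\varepsilon)$ with mean $\mathrm{Exp}_o(\varepsilon e_1)$. The chi-square divergence of the samples is at most $e^{Cn\varepsilon^2}-1$. This is small for $\varepsilon=cn^{-1/2}$ with $c$ small.

For $j=2$, take $S(x)=\varepsilon\sum_Q\xi_Q\phi_Q(x)e_1$, with independent uniform signs $\xi_Q$. Choose $h^\beta\asymp\rho_{n,2}(1)$ and $\varepsilon=ch^\beta$. For small $c$, the mean belongs to $\mathcal M$, and $\int|\tau|^2\gtrsim\varepsilon^2$. If $\xi'$ is an independent copy of $\xi$, the mixture satisfies
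$$1+\chi^2=\mathbb E\Big(1+C'\varepsilon^2h^p\sum_Q\xi_Q\xi'_Q\Big)^n\le\exp(C'^2n^2\varepsilon^4h^p/2)$$
for a fixed $C'>0$. The right side is arbitrarily close to one for small $c$.

This proves the first assertion, and also the second when $\beta\ge p/(2j)$.

*Step 2. Priors for $\beta<p/(2j)$.* Choose $h$ with $1/h$ an integer and $h^\beta\asymp\rho_{n,j}(q+1)$. With $\lambda=nh^p$,
$$K\lambda^{j(q+1)}h^{2j\beta}\asymp1. \tag{D.1}$$
Because $\beta<p/(2j)$, the quantity $\lambda$ decays as a negative power of $n$. Fix $\bar N\ge j(q+1)$ and $J$ such that
$$K\lambda^{\bar N+1}\to0,\qquad nh^{\beta J/2}\to0. \tag{D.2}$$
Apply Lemma C.3 with these integers. Set $\varepsilon=c_2h^\beta$ and $\eta=\sqrt\varepsilon$, where $c_2\le1$ will be chosen small.

Under hypothesis $i\in\{0,1\}$, draw $(w,t)$ from $\pi_i$ independently in each cube. For $x\in Q$, put $s=\eta\phi_Q(x)$, and let
$$Y\mid X=x,\ G=g\ \sim\ P_{H_g(s),\,\eta s\sigma_g(s)}. \tag{D.3}$$
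The design is randomized. By (C.2), the Fréchet mean of (D.3) is exactly $m_g(x)=\omega_g(\eta\phi_Q(x))$.

In normal coordinates, this mean is $\varepsilon$ times a smooth function of $\phi_Q(x)$ that vanishes at zero and has uniformly bounded derivatives of each fixed order. The bumps have disjoint supports, so the Hölder norm is at most $C\varepsilon h^{-\beta}$. Thus $m_g\in\mathcal M$ for small $c_2$.

By (C.1), $\tau(x)=\varepsilon\phi_Q(x)\,t(s)$. Under $\pi_0$, the null holds exactly. Under $\pi_1$ with $j=1$, we have $\tau=c_1\varepsilon\phi_Qe_1$ on every cube. For $j=2$, this identity holds on at least $c_1K/2$ cubes with probability tending to one. In both cases, $\mathcal A_j(c\varepsilon)$ has prior probability tending to one, for some $c>0$.

*Step 3. Taylor truncation.* Replace $\sigma_g(s)$ in (D.3) by $S_g(s)$. Since $0\le s\le\eta$, each conditional density changes by $O(\eta^J)$. Each mixture law of the sample changes by $O(n\eta^J)=o(1)$ in total variation, by (D.2). It remains to compare the two truncated mixtures.

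*Step 4. Information in one cube.* Condition on all $(X_i,G_i)$, whose law is the same under both mixtures. Responses in different cubes are then independent. In a cube with $N$ observations, their density with respect to $(P^\circ)^{\otimes N}$ is the prior expectation of
$$\prod_{k=1}^N\Big\{1+\big\langle\big(H_{G_k}(s_k)-H^\circ,\ \eta s_kS_{G_k}(s_k)\big),\chi(y_k)\big\rangle\Big\},\qquad s_k=\eta\phi_Q(X_k).$$
This is a polynomial in $z=z_\eta(w,t)$ of degree at most $N$. Since $\eta s_k\le\varepsilon$, a monomial of bidegree $(a,b)$ has coefficient $O(\varepsilon^b)$, uniformly for $N\le\bar N$.

- If $N<j(q+1)$, the polynomial belongs to $\mathcal F$. The two mixture densities coincide by Lemma C.3.
- If $j(q+1)\le N\le\bar N$, every monomial outside $\mathcal F$ has $b\ge j$. The densities differ by $O(\varepsilon^j)$ and are at least $2^{-\bar N}$. Their squared Hellinger distance is $O(\varepsilon^{2j})$.
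- If $N>\bar N$, the squared Hellinger distance is at most two.

*Step 5. Summation.* A cube contains at least $k$ observations with probability at most $\lambda^k$. Squared Hellinger distance is subadditive over products. Averaging over the design bounds its value for the two truncated mixtures by
$$CK\lambda^{j(q+1)}\varepsilon^{2j}+2K\lambda^{\bar N+1}\le Cc_2^{2j}+o(1),$$
by (D.1) and (D.2). The constant $C$ does not depend on $c_2$. Total variation is at most Hellinger distance, so a sufficiently small $c_2$ gives risk at least $1-\alpha$. ∎

### D.2 Proof of Theorem 4.1

(i) The map $\mathrm{Log}_o$ is an isometry from $\mathcal B$ onto a Euclidean ball, so Fréchet means become expectations. The variable $(2G-1)\mathrm{Log}_oY$ has norm at most $R_0$ and mean $\frac12\int(m_1-m_0)\,dx$ in these coordinates. Reject when its sample mean has norm above $R_0/\sqrt{n\alpha}$. Chebyshev's inequality gives the level and consistency.

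(ii) Choose an interior point $a\in\mathcal B$ with nonzero curvature. By (A.4), there is an arbitrarily small $v\in T_a\mathcal Y$ such that the uniform law $\nu$ on $\{\mathrm{Exp}_av,\mathrm{Exp}_a(-v)\}$ has
$$A:=\int\mathcal H_a\,d\nu\ne\mathrm{Id}.$$
The mean of $\nu$ is $a$. Choose $b$ near $a$ with $A^{-1}\mathrm{Log}_ab\ne\mathrm{Log}_ab$, and set
$$\nu_0=(1-t)\delta_a+t\delta_b,\qquad\nu_1=(1-t)\nu+t\delta_b,$$
where $\delta_a$ and $\delta_b$ are point masses. Differentiating the score equation at $t=0$ shows that the two means have velocities $\mathrm{Log}_ab$ and $A^{-1}\mathrm{Log}_ab$. They therefore differ for some small $t>0$. Fix this $t$, and let $P_1$ be the randomized law with conditional response distribution $\nu_G$.

Let $\gamma:[0,1]\to\mathcal B$ be the geodesic from $a$ to $b$. For a smooth function $\zeta:[0,1]^p\to[0,1]$, define a randomized law as follows. In group 0, set $Y=\gamma(\zeta(X))$. In group 1, let $Y$ be uniform on the two points
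$$\mathrm{Exp}_{\gamma(\zeta(X))}\big\{\pm(1-\zeta(X))\,\Pi_{a\to\gamma(\zeta(X))}v\big\}.$$
These points lie in $\mathcal B$ when $v$ and $d(a,b)$ are small. Both conditional means equal the smooth map $\gamma\circ\zeta$.

Take $\zeta=\sum_Q\xi_Q\tilde\phi_Q$, where the $\xi_Q$ are independent Bernoulli$(t)$ variables. Each $\tilde\phi_Q$ is a smooth $[0,1]$-valued function supported inside $Q$ and equal to one on all but a fraction $h$ of $Q$.

With probability at least $1-n^2h^p-nh$, the predictors fall in distinct cubes, at points where $\tilde\phi_Q=1$. Given such a design, the responses under this mixture of null laws are independent with laws $\nu_{G_i}$. The mixture therefore converges to $P_1^{\otimes n}$ in total variation as $h\to0$, with $n$ fixed. The inequality follows. ∎

### D.3 Proof of Corollary 4.6

In a Riemannian product, squared distances add, while Fréchet means, logarithms and normal coordinates split by factor. The determinant-one factor is a Hadamard manifold of dimension $N(N+1)/2-1$, and it satisfies Assumption 2 by Proposition 4.2.

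For the lower bound, apply Theorem 4.4 to laws supported on the copy of this factor through $o$.

For the one-sided upper bound, apply Theorem 4.3 to the projection of the responses onto this factor. For the two-sided upper bound, apply it to both factors with error $\alpha/2$, and reject if either test rejects. Under $\mathcal A_2(\varepsilon)$, at least one factor has separation at least $\varepsilon/\sqrt2$. The flat factor has dimension one, and $\bar\rho_{n,j}(r)$ is nondecreasing in $r$, so that factor does not slow the rate. ∎
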